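# Minimax limits of hidden state identification by asymptotic linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive principal component analysis (PredPCA) recovers $N_x$ hidden states from $N_\psi$ linearly mixed random nonlinear features, with a reported mean squared error of order $N_x/N_\psi+1/N_x$. We determine how far any method can improve on this when the states are isotropic, have fixed norm and may be dependent, the nonlinearity is smooth, odd and bounded, and the mixing is unknown but well conditioned. Our lower bounds come from pairs of finite-state systems that emit identical observations from different hidden states, so they hold with unlimited data and computation. For nearly orthogonal, equiprobable state vectors whose number is proportional to the dimension, we find the exact limiting minimax error. Below a critical condition number, the linear readout of PredPCA attains it. Above that number, no method beats a random guess. More generally, the minimax error has the order of a sixth-moment dependence index whenever that index exceeds a constant multiple of the reported error. For binary states in dimensions that are powers of two, with enough features and a sufficiently large constant condition number, it has order $1/N_x$ under 5-wise independence and $1/N_x^2$ under 6-wise independence.

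A representation learned from a time series can be interpreted only as far as the observations determine it. Isomura and Toyoizumi [1] gave a guarantee of this kind for PredPCA. Their scheme removes observation noise by temporal prediction and then reads the hidden states from the leading principal components of the denoised features. The second step rests on their asymptotic linearization theorem, which was derived for independent sources [2] and is applied in [1] to weakly dependent states. Because the readout is linear and uses only a covariance matrix, one might expect a nonlinear method that sees the entire dynamics to be much more accurate.

Earlier work does not decide this question. It falls into three groups. (1) Impossibility theorems show that hidden sources cannot be identified under unrestricted nonlinear mixing [3,4]. Their constructions do not respect the well-conditioned random feature model of [1]. (2) Exact identifiability theorems use temporal or auxiliary structure together with smooth, factorized densities [5,6]. These assumptions exclude finite-state dynamics such as the digit sequences in [1]. (3) Approximate identifiability theorems bound the error from above for nearly isometric or bi-Lipschitz mixing [7,8]. Closely related is El Karoui's theorem that a large random kernel matrix is approximately a linear kernel plus a multiple of the identity [9], a structure that we use below. To our knowledge, no lower bound valid for all learners has been given for the model of [1,2].

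We obtain such bounds by constructing *twin systems*. Twins share their feature map and their observations, because the difference between their hidden states is absorbed into the unknown mixing matrix. For nearly orthogonal state vectors and subcritical mixing, the angle that can be hidden in this way is exactly twice the largest angle by which the mixing can deflect principal component analysis (PCA). This equality makes the linear readout minimax optimal.

## RESULTS

### Identification problem

We consider the canonical systems of [1],

$$s_t=\psi(x_t)+\omega_t,\qquad x_{t+1}=B\psi(x_t)+z_t,\qquad \psi(x)=C\rho(Rx+r), \tag{1}$$

with the observation matrix absorbed into $C\in\mathbb R^{N_\psi\times N_\psi}$. The noises $z_t,\omega_t$ are white, and $\omega_t$ is independent of the states. The entries of $R$ and $r$ are independent $\mathcal N[0,1/N_x]$ variables. We write $\mathrm E$ for the average over them and $\langle\cdot\rangle$ for the stationary average. Three assumptions apply throughout.

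- The function $\rho$ is odd and bounded, has three bounded continuous derivatives, and satisfies $\overline{\rho'}\neq0$. A bar denotes the average over a unit Gaussian variable. An example is $\tanh$.
- The condition number of $C^TC$ is at most a fixed $\kappa>1$.
- The states are stationary. Their distribution $\mu$ has zero mean and identity covariance, and $|x|^2=N_x$. Random signs and whitened, equiprobable one-hot states are examples.

The nonlinearity and the anisotropy are measured by the positive constants

$$\nu\equiv\overline{\rho^2}\big/\overline{\rho'}^{\,2}-1,\qquad \lambda\equiv\frac{(\kappa-1)^2}{4\kappa}. \tag{2}$$

A learner is told $\rho,\kappa,R,r$, the law of the noise-free process $\psi(x_t)$, and its whole trajectory. It returns $\mathbf x_0\in\mathbb R^{N_x}$ and incurs the error

$$\frac1{N_x}\inf_{\Omega,b}\big\langle|x_0-\Omega\mathbf x_0-b|^2\big\rangle, \tag{3}$$

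which forgives every affine ambiguity. For a randomized learner, equation (3) is averaged over its random seed. Lower bounds for this learner also apply to one that has only finitely many noisy observations.

For a class $\mathcal M$ of state distributions, the minimax error is

$$\mathcal E^*(\mathcal M)\equiv\inf_{\text{learners}}\ \sup_{\mu\in\mathcal M}\ \mathrm E\Big[\sup_{\text{systems with distribution }\mu}\text{error}\Big].$$

Thus $\mu$ is fixed before $R,r$ are drawn, while $B$ and $C$ may depend on them, as in the universality argument of [1]. We write $\mathcal E^{\rm PCA}(\mathcal M)\geq\mathcal E^*(\mathcal M)$ for the corresponding error of the PredPCA readout on noise-free features, that is, of the $N_x$ leading principal components of $\psi(x_0)$.

### Identification has a critical condition number

Fix an integer $L\geq2$. Let $\mathcal M_L$ contain the distributions that are uniform on $L(N_x+1)$ points, any two of which satisfy $|x\cdot x'|\leq N_x^{3/4}$.

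**Theorem 1.** *Let $\eta\equiv\nu/L$, and let $N_x\to\infty$ and $N_\psi/N_x\to\infty$. If $\kappa<1+1/\eta$, then*

$$\lim\mathcal E^*(\mathcal M_L)=\lim\mathcal E^{\rm PCA}(\mathcal M_L)=\frac{1-\sqrt{1-4\lambda\eta(1+\eta)}}{2}. \tag{4}$$

*If $\kappa>1+1/\eta$, then $\mathcal E^*(\mathcal M_L)\to1-1/L$. This is the error of $N_x$ randomly chosen functions of the current input.*

The error (4) rises to $1/2$ at the critical condition number, so the transition is discontinuous for $L\geq3$. For $\tanh$ we have $\nu\approx0.075$. With $L=4$, allowing the singular values of $C$ to differ by a factor of eight leaves three quarters of the state variance unrecoverable. The dimension can be hidden as well: for $\kappa>1+4/\nu$, systems of dimensions $N_x$ and $2N_x+1$ can produce the same observations (Methods F).

Theorem 1 also bears on the hypotheses of [1]. The condition on $C$ imposed there holds in our setting, since $\kappa$ is fixed and $N_\psi/N_x\to\infty$. The condition on the states is given in words and asks that higher-order correlations vanish on average. Every distribution considered here satisfies

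$$\frac1{N_x^{p}}\sum_{i_1,\dots,i_p}\langle x_{i_1}\cdots x_{i_p}\rangle^2=\big\langle(x\cdot x'/N_x)^p\big\rangle\leq\frac1{N_x}\qquad(p\geq2),$$

where $x'$ is an independent copy of $x$. Read in this averaged sense, the condition is therefore insufficient for identification by any method. This does not contradict the result for independent sources in [2].

### A dependence index determines the minimax error

Put $y\equiv(x,1)/\sqrt{N_x+1}$ and define

$$\delta(\mu)\equiv(N_x+1)\,\big\|\langle y^{\otimes3}(y^{\otimes3})^T\rangle\big\|, \tag{5}$$

using the operator norm. This index never exceeds 1, and it is at most $3/N_x$ for 4-wise independent signs. Let $\mathcal D_\delta$ contain all distributions, discrete or continuous, with $\delta(\mu)\leq\delta$.

**Theorem 2.** *There is a constant $c$, depending only on $\rho$ and $\kappa$, such that the following hold.*

*(a) If $N_x\geq c$ and $1/N_x\leq\delta\leq1$, then $\mathcal E^{\rm PCA}(\mathcal D_\delta)\leq c\,(\delta+N_x/N_\psi)$.*

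*(b) If $c\,(N_x/N_\psi+1/N_x)\leq\delta\leq1$, then $\mathcal E^*(\mathcal D_\delta)\geq\delta/c$.*

*(c) If $\delta\to0$, $N_x\delta\to\infty$ and $N_\psi\delta^2/N_x^2\to\infty$, then both errors equal $(1+o(1))\,\lambda\nu\delta$.*

Let $\sigma^2\equiv N_x/N_\psi+1/N_x$ be the order of error reported in [1]. Part (a) shows that this accuracy extends to $\delta=\mathcal O(\sigma^2)$. Part (b) shows that no method extends it to $\delta\gg\sigma^2$, and that no method improves its order on the class with $\delta=c\sigma^2$.

### Six-wise (but not five-wise) independence lowers the error floor

The term $1/N_x$ persists however many features are observed. To examine it, let $\mathcal I_k$ contain the distributions on $\{\pm1\}^{N_x}$ under which any $k$ coordinates are independent and uniform.

**Theorem 3.** *There is a constant $\kappa_*$, depending only on $\rho$, with the following property. Let $\kappa\geq\kappa_*$, let $N_x$ be a sufficiently large power of two, and let $N_\psi$ be sufficiently large depending on $N_x$. Then, up to factors depending only on $\rho$ and $\kappa$,*

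$$\mathcal E^*(\mathcal I_k)\asymp\mathcal E^{\rm PCA}(\mathcal I_k)\asymp\begin{cases}N_x^{-1},&k=4,5,\\ N_x^{-2},&k=6,7.\end{cases}$$

*The lower bounds hold even if the learner is told $\mu$.*

The twins in this theorem have the same state distribution. Consequently, following PCA with independent component analysis, or with any other use of that distribution, cannot remove the floor.

## DISCUSSION

On the classes studied here, the worst-case error of the PredPCA readout reflects an ambiguity of the model itself. The readout is asymptotically exactly minimax in the subcritical part of Theorem 1 and in Theorem 2(c). It is minimax up to constants in Theorems 2(b) and 3. Substantially better guarantees in these regimes require stronger assumptions on the generative process.

Our twins are cycles with optional random replacement of the current state, the same type of dynamics as the ascending digit sequence in [1]. Their process noise is either zero or a state-dependent martingale difference. They visit at most $N_\psi$ points, so their feature covariance is singular. If $N_\psi$ is instead taken to mean the rank of that covariance, equation (4) becomes $\lambda\nu N_x/N_\psi$ to leading order for large $L$. This has the form of the anisotropy term in [1].

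The lower bounds do not cover fully independent states or nondegenerate Gaussian process noise. The term $N_x/N_\psi$ is proved necessary only when the permitted dependence is at least of that order. The upper bounds concern states of fixed norm and a readout computed from the exact noise-free covariance. PredPCA recovers that covariance on our twins in the large-sample limit (Methods D), but we do not analyze its denoising step for general dynamics.

**References**

1. Isomura, T. & Toyoizumi, T. Dimensionality reduction to maximize prediction generalization capability. *Nat. Mach. Intell.* **3**, 434–446 (2021).
2. Isomura, T. & Toyoizumi, T. On the achievability of blind source separation for high-dimensional nonlinear source mixtures. arXiv:1808.00668.
3. Hyvärinen, A. & Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Netw.* **12**, 429–439 (1999).
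4. Locatello, F. et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML* (2019).
5. Hyvärinen, A. & Morioka, H. Nonlinear ICA of temporally dependent stationary sources. *AISTATS* (2017).
6. Khemakhem, I., Kingma, D., Monti, R. & Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS* (2020).
7. Buchholz, S. & Schölkopf, B. Robustness of nonlinear representation learning. arXiv:2503.15355.
8. Nelson, W., Fumero, M., Karaletsos, T. & Locatello, F. Statistical and structural identifiability in representation learning. arXiv:2603.11970.
9. El Karoui, N. The spectrum of kernel random matrices. *Ann. Stat.* **38**, 1–50 (2010).

## METHODS

Methods A–C analyze the readout, Methods D and E construct the twins, and Methods F and G prove the theorems. We abbreviate $N\equiv N_x$, $n\equiv N_\psi$ and $d\equiv N+1$, and take $N$ large. The letter $c$ denotes constants that depend only on $\rho$ and $\kappa$. A quadratic form $K(f)=K(f,f)$ is identified with its operator.

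### A. Kernel representation

The vector $y$ satisfies $|y|=1$ and $\langle yy^T\rangle=I/d$. Up to a common factor, the features are $h(w_j\cdot y)$, where the $w_j$ are independent standard Gaussian vectors in $\mathbb R^d$ and $h(\xi)\propto\rho(\sqrt{d/N}\,\xi)$. Normalize $h$ so that $\overline{h'}=1$, and write $h(\xi)=\xi+\chi(\xi)$. Then $\overline\chi=\overline{\chi'}=\overline{\chi''}=0$. The Hermite expansion gives

$$\mathrm E\,h(w\cdot y)h(w\cdot y')=\Phi(y\cdot y'),\qquad \Phi(\tau)=\tau+\sum_{j\geq3\text{ odd}}b_j\tau^j,$$

with $b_j\geq0$ and $\nu_N\equiv\sum_jb_j\to\nu$. A bounded nonconstant function is not a polynomial. Hence infinitely many $b_j$ are positive, both for fixed $N$ and in the limit.

For $f\in L^2(\mu)$, put $m_j(f)\equiv|\langle fy^{\otimes j}\rangle|^2$. Then $m_1(f)\leq\|f\|^2/d$, and $\delta(\mu)/d$ is the norm of the form $m_3$. If $y^\alpha$ runs over the entries of $y^{\otimes i}$, then

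$$m_{i+j}(f)=\sum_\alpha m_j(fy^\alpha),\qquad\sum_\alpha\|fy^\alpha\|^2=\|f\|^2. \tag{6}$$

It follows that $\delta(\mu)\leq1$ and that $m_j(f)\leq\delta(\mu)\|f\|^2/d$ for every $j\geq3$.

On the mean-zero functions in $L^2(\mu)$, define

$$\hat K(f)\equiv\frac dn\sum_{j=1}^n\langle f\,h(w_j\cdot y)\rangle^2,\qquad P(f)\equiv|\langle fx\rangle|^2,\qquad Q(f)\equiv d\sum_jb_jm_j(f).$$

Here $P$ is the orthogonal projector onto the span of the state coordinates, and $\mathrm E\hat K=P+Q$. With $\Delta_n\equiv\|\hat K-P-Q\|$, we have

$$0\preceq Q\preceq\nu_N\delta(\mu)I,\qquad \mathrm E\Delta_n\leq cN/\sqrt n. \tag{7}$$

The second bound holds because $\hat K$ averages $n$ independent operators of Hilbert–Schmidt norm at most $d\|h\|_\infty^2$.

The leading principal components of $\psi$, viewed as functions of $x$, span a leading eigenspace of the form $|\langle f\psi\rangle|^2$. A positive multiple $S$ of this form satisfies $\hat K\preceq S\preceq\kappa\hat K$. The readout error is the mean of $\sin^2\theta$ over the $N$ principal angles $\theta$ between that eigenspace and $\operatorname{ran}P$.

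### B. Bounded mixing deflects PCA by a bounded angle

The next lemma is a relative perturbation bound in the tradition of [10]. Its second part uses Wielandt's inequality [11], whose short derivation we include.

**Lemma 1.** *Let $0\preceq K\preceq S\preceq\kappa K$, with $S$ of finite rank. Let $\theta$ be a principal angle between $\operatorname{ran}P$ and a leading $N$-dimensional eigenspace of $S$.*

*(i) If $K(p)\geq\alpha>0$ for unit $p\in\operatorname{ran}P$ and $K(q)\leq\beta$ for unit $q\perp\operatorname{ran}P$, then $\sin^2\theta\leq4\kappa\beta/\alpha$.*

*(ii) If $\eta_-I\preceq K-P\preceq\eta_+I$ and $0\leq\kappa\eta_+<1+\eta_-$, then $\theta<\pi/4$ and*

$$\sin2\theta\leq2\sqrt{\lambda\eta_+(1+\eta_+)}+\eta_+-\eta_-.$$

*Proof.* Assume $\theta>0$. There are unit vectors $u$ in the eigenspace and $v$ orthogonal to it such that

$$p=u\cos\theta+v\sin\theta\in\operatorname{ran}P,\qquad q=-u\sin\theta+v\cos\theta\perp\operatorname{ran}P.$$

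They satisfy $S(u,v)=0$ and $S(u)\geq S(v)$.

(i) By the Courant–Fischer theorem, the $(N+1)$-th eigenvalue of $S$ is at most $\kappa\beta$. Thus $K(v)\leq S(v)\leq\kappa\beta$. Since $p\sin\theta=v-q\cos\theta$, the triangle inequality for $\sqrt{K(\cdot)}$ gives $\sqrt\alpha\sin\theta\leq(\sqrt\kappa+1)\sqrt\beta$.

(ii) We have

$$(S(u)-S(v))\cos2\theta=S(p)-S(q)\geq1+\eta_--\kappa\eta_+>0,$$

so $\theta<\pi/4$. For all real $a,b$,

$$K(au+bv)\leq S(au+bv)=S(au-bv)\leq\kappa K(au-bv).$$

Taking the discriminant yields $K(u,v)^2\leq\big(\frac{\kappa-1}{\kappa+1}\big)^2K(u)K(v)$. Equivalently, $K(u,v)^2$ is at most $\lambda$ times the determinant of $K$ on the plane of $u,v$. That determinant is at most $K(p)K(q)\leq(1+\eta_+)\eta_+$. Finally, $P(u,v)=\frac12\sin2\theta$ and $|(K-P)(u,v)|\leq(\eta_+-\eta_-)/2$. ∎

### C. Finitely many features approximate the kernel

We use the following consequence of Tikhomirov's theorem [12, Theorem 1 with $p=4$].

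**Fact.** For every $b\geq1$ and $\varepsilon>0$ there is an integer $\gamma$ with this property. Let $Z\in\mathbb R^m$ have zero mean and identity covariance, with $|Z|^2\leq bm$ and $\mathrm E(Z\cdot u)^4\leq b$ for all unit $u$. Then the average of $ZZ^T$ over $n\geq\gamma m$ independent copies is within $\varepsilon$ of $I$ in operator norm, with probability at least $1-1/m$.

The fourth moments come from iterating the Poincaré inequality, as in [13].

**Lemma 2.** *For $f\in L^2(\mu)$, $\ \mathrm E\langle f\chi(w\cdot y)\rangle^4\leq c\,(\delta(\mu)/d)^2\|f\|^4$.*

*Proof.* For a mean-zero tensor-valued function $F(w)$, the Gaussian Poincaré inequality gives $\mathrm E|F|^2\leq\mathrm E|\nabla F|^2$ and $\operatorname{Var}|F|^2\leq4\,\mathrm E[|F|^2|\nabla F|^2]$. Therefore

$$\mathrm E|F|^4\leq\mathrm E|\nabla F|^4+4\big(\mathrm E|F|^4\,\mathrm E|\nabla F|^4\big)^{1/2},$$

which implies $\mathrm E|F|^4\leq18\,\mathrm E|\nabla F|^4$. The function $Y(w)=\langle f\chi(w\cdot y)\rangle$ and its first two derivatives have mean zero. Its third derivative satisfies

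$$|\nabla^3Y|^2=m_3\big(f\chi'''(w\cdot y)\big)\leq c\,\delta(\mu)\|f\|^2/d.$$

Three applications of the inequality finish the proof. ∎

Suppose now that $\mu$ is uniform on $M=Ld$ points. Let $G=(y_i\cdot y_j)$, and let $G_j$ be its entrywise $j$-th power. Then $G/L$ projects onto the affine functions of $x$, and $\delta(\mu)=\|G_3\|/L$. Let $H=(h(w_j\cdot y_i))\in\mathbb R^{n\times M}$, and set

$$\Gamma\equiv\frac{H^TH}{nL},\qquad\Gamma^0\equiv\frac GL+\eta I,\qquad\eta=\frac\nu L.$$

Their compressions to the mean-zero functions are $\hat K$ and $P+\eta I$.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there are $\varepsilon'\in(0,\varepsilon]$ and $\gamma$, depending only on $\varepsilon$ and $\rho$, with this property. If $N\geq\gamma$, $n\geq\gamma M$ and $\|G_3-I\|\leq\varepsilon'$, then*

$$(1+\varepsilon)^{-1}\Gamma^0\preceq\Gamma\preceq(1+\varepsilon)\Gamma^0$$

*with probability at least $1-1/M$.*

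*Proof.* The rows of $H$ are independent and centered, with covariance $V=G+\sum_jb_jG_j$. The matrix $G_j-I$ is the entrywise product of $G_3-I$ with the correlation matrix $G_{j-3}$. By the Schur product theorem, its norm is at most $\varepsilon'$. Thus

$$\|V-(G+\nu I)\|\leq\nu_N\varepsilon'+|\nu_N-\nu|,$$

which can be made arbitrarily small compared with $\nu$. In particular, $V\succeq G+\nu I/2$.

A row $Z$ therefore satisfies $|V^{-1/2}Z|^2\leq cM$. For $a\in\mathbb R^M$, split $a\cdot Z$ into its linear and nonlinear parts, and apply Lemma 2 with $f(x_i)=Ma_i$. This gives

$$\mathrm E(a\cdot Z)^4\leq c\,\big(a^TGa+\|G_3\|\,|a|^2\big)^2\leq c\,(a^TVa)^2.$$

The Fact, applied to $V^{-1/2}Z$, proves the claim. ∎

For a general $\mu$, regard $\chi_j\equiv\chi(w_j\cdot y)$ as an element of $L^2(\mu)$.

**Lemma 4.** *If $\max\{\delta(\mu),1/N\}\leq\delta\leq1$, then $\beta\equiv\frac dn\big\|\sum_j\chi_j\otimes\chi_j\big\|$ satisfies $\mathrm E\beta\leq c\,(\delta+N/n)$.*

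*Proof.* Since $\|\chi_j\|\leq\|h\|_\infty+|w_j|/\sqrt d$, the terms with $|w_j|^2>9d$ contribute at most $cde^{-d/c}\leq c\delta$ to $\mathrm E\beta$. Replace these terms by zero and divide by a constant. By Lemma 2, we obtain independent symmetric vectors $\zeta_j$ with

$$\|\zeta_j\|\leq1,\qquad \mathrm E\langle f\zeta_j\rangle^4\leq m^{-2}\ \text{ for unit }f,\qquad m\equiv\lfloor d/\delta\rfloor.$$

Divide them into $\lceil n/m\rceil$ groups of size at most $m$. It suffices to show $\mathrm E\|U\|^2\leq c$ for the operator $U$ with columns $\zeta_1,\dots,\zeta_m$.

First fix a projector $\Pi$ of rank at most $m$, and regard $Z=\sqrt m\,\Pi\zeta_1$ as a vector in $\mathbb R^m$. Its covariance $\Sigma$ satisfies $\Sigma\preceq I$. Add $(I-\Sigma)^{1/2}$ times an independent vector of uniform signs. The result $Z'$ satisfies the hypotheses of the Fact with $b=30$, and $|Z'|^2\leq4m$.

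Take $\varepsilon=1$ in the Fact. The sum of $\gamma m$ copies of $Z'Z'^T$ has norm at most $2\gamma m$ with probability at least $1-1/m$, and at most $4\gamma m^2$ always. Its expected norm is thus at most $6\gamma m$. Since $\mathrm E[Z'Z'^T\mid Z]\succeq ZZ^T$, Jensen's inequality gives $\mathrm E\|\Pi U\|^2\leq6\gamma$.

We remove $\Pi$ by standard decoupling. Let $J$ be a uniformly random set of columns, and let $U_J$ retain only those columns. The off-diagonal part of $U^TU$ equals $4\,\mathrm E_J[U_J^TU_{J^c}]$. If $\Pi$ projects onto the range of $U_{J^c}$, then

$$\|U_J^TU_{J^c}\|\leq\|\Pi U_J\|\,\|U\|,$$

and $\Pi$ is independent of $U_J$ given $J$. Hence $\mathrm E\|U\|^2\leq1+4(6\gamma\,\mathrm E\|U\|^2)^{1/2}$, which bounds $\mathrm E\|U\|^2$ by a constant. ∎

### D. Comparable Gram matrices yield twin systems

**Lemma 5.** *Let $(x_i^+)_{i\leq M}$ and $(x_i^-)_{i\leq M}$ be two lists of points whose uniform distributions satisfy our assumptions. Suppose that their feature matrices $H_\pm$ have full column rank and*

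$$\kappa^{-1}H_-^TH_-\preceq H_+^TH_+\preceq\kappa H_-^TH_-. \tag{8}$$

*Then two systems of the form (1) have these state distributions and identical observations. If the cross-covariance of the lists has singular values $\cos2\theta_1,\dots,\cos2\theta_N$, with $\theta_j\in[0,\pi/4]$, then every learner has error at least $N^{-1}\sum_j\sin^2\theta_j$ on average over the two systems.*

*Proof.* Simultaneous diagonalization gives an invertible $T$ such that $H_-T=U_-$ and $H_+T=U_+D$. Here $U_\pm$ have orthonormal columns, and $D$ is diagonal with entries in $[\kappa^{-1/2},\kappa^{1/2}]$. Complete $U_\pm$ to orthogonal matrices $O_\pm$ and put

$$C_-=(D^{1/2}\oplus I)\,O_-^T,\qquad C_+=(D^{-1/2}\oplus I)\,O_+^T.$$

Their singular values lie in $[\kappa^{-1/4},\kappa^{1/4}]$, and $C_+H_+=C_-H_-$. Thus $x_i^+$ and $x_i^-$ emit the same vector $\psi_i$, and these $M$ vectors are linearly independent.

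Fix $p\in[0,1)$. Let a stationary label $i_t\in\mathbb Z/M\mathbb Z$ advance by one with probability $1-p$ and be redrawn uniformly otherwise. Set $x_t=x^\pm_{i_t}$. By linear independence, there are matrices $B_\pm$ with $B_\pm\psi_i=(1-p)x^\pm_{i+1}$, and they have full row rank. The residual $z_t$ is a martingale difference with covariance $p(2-p)I$. Both systems therefore have the form (1) and emit the same noise-free sequence. We give them the same observation noise.

Work in the space of square-integrable functions of the label trajectory. Let $P_\pm$ project onto the spans of the two sets of coordinates at time zero. For a fixed seed, the learner's output determines a projector $\Pi$ of rank at most $N$, and its errors are $1-\operatorname{tr}(\Pi P_\pm)/N$. The $N$ largest eigenvalues of $P_++P_-$ are $1+\cos2\theta_j$. Ky Fan's maximum principle now gives the bound. ∎

In these systems, the centered input is an injective linear image of the centered one-hot label. Its conditional mean evolves by an invertible linear map on its span. Equations (22) and (23) of [1] therefore recover the exact noise-free covariance from unlimited centered data.

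### E. Rotated simplices attain the angle bound

A regular simplex with $d$ vertices of norm $\sqrt N$ has zero mean and identity covariance. So does any union of rotated copies. We control the cubic kernel of a random union by a trace computation with spherical harmonics, a device used for independent points in [14].

**Lemma 6.** *For a union of $L$ independent Haar rotations of the simplex, with $2\leq L\leq N$, the expectation of $\|G_3-I\|$ is at most $c\sqrt{L/N}$.*

*Proof.* Distinct vertices of one simplex satisfy $x\cdot x'=-1$, so the diagonal blocks of $G_3-I$ vanish. For vertices of different simplices, $\tau\equiv x\cdot x'/N$ has $2j$-th moment $\mathcal O(N^{-j})$ for each fixed $j$. The corresponding entry of $G_3$ is $(N/d)^3$ times

$$g(\tau)+\frac{3\tau}{N+2}+\Big(\frac{3\tau^2}N+\frac{3\tau}{N^2}+\frac1{N^3}\Big),\qquad g(\tau)\equiv\tau^3-\frac{3\tau}{N+2}.$$

The bracketed terms form a matrix with expected Frobenius norm at most $cM/N^2$. The full matrix $(\tau)$ is positive semidefinite with norm $M/N$, and deleting its diagonal blocks does not increase its norm. The middle term therefore also contributes at most $cM/N^2\leq cL/N$.

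It remains to bound the matrix $\Xi$ with entries $g(\tau)$ outside the diagonal blocks and zeros inside them. The value $g(\tau)$ is the inner product of the projections of $(x/\sqrt N)^{\otimes3}$ and $(x'/\sqrt N)^{\otimes3}$ onto the traceless symmetric tensors. These tensors form an irreducible representation of the orthogonal group, of dimension $D\geq N^3/6$.

Let the columns of $W_l$ be the projected tensors of simplex $l$, and put $A_l=W_lW_l^T$. By Schur's lemma, the mean of $A_l$ is $aI$ with $a\leq d/D\leq c/N^2$. Also $\operatorname{tr}A_l^2\leq d+d^2g(-1/N)^2\leq cN$.

Now $\operatorname{tr}\Xi^4$ is the sum of $\operatorname{tr}(A_{l_1}A_{l_2}A_{l_3}A_{l_4})$ over tuples whose cyclically adjacent indices differ. There are three cases.

- If all indices differ, the mean is $Da^4\leq cN^{-5}$.
- If exactly one opposite pair coincides, the mean is $a^2\operatorname{tr}A_1^2\leq cN^{-3}$.
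- If both opposite pairs coincide, the term is at most $\|W_{l_1}^TW_{l_2}\|_F^4$. Its mean is at most $d^4$ times the mean of $g(\tau)^4$, hence at most $cN^{-2}$.

The mean of $\operatorname{tr}\Xi^4$ is thus at most $c\,(L^4/N^5+L^3/N^3+L^2/N^2)\leq c\,(L/N)^2$. ∎

We now construct the twins. Fix $\kappa_0\in(1,\kappa)$ and $\varepsilon\in(0,1)$ with $\kappa_0(1+\varepsilon)^2\leq\kappa$. Take $\varepsilon'$ and $\gamma$ from Lemma 3. Put $\lambda_0=(\kappa_0-1)^2/(4\kappa_0)$, and define $\theta\in(0,\pi/4]$ by

$$\sin^22\theta=\min\{1,\ 4\lambda_0\eta(1+\eta)\}. \tag{9}$$

Let $x^-$ list the vertices in Lemma 6. Fix $\lfloor N/2\rfloor$ orthogonal coordinate planes. Obtain $x^+$ by rotating simplex $l$ through an angle $\vartheta_l$ in each of these planes. Half of the angles equal $\vartheta$ and half equal $-\vartheta$, apart from one zero angle if $L$ is odd. By continuity, we can choose $\vartheta$ so that the mean of $\cos\vartheta_l$ is $\cos2\theta$. The cross-covariance then has $2\lfloor N/2\rfloor$ singular values equal to $\cos2\theta$, and any remaining one equals 1.

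Each list has the distribution in Lemma 6. When $L/N$ is below a small constant, Markov's inequality shows that both satisfy $\|G_3-I\|\leq\varepsilon'$ with probability at least $1/2$. Fix such a realization.

The matrices $\Gamma^0_\pm$ differ only on the principal planes in which the two coordinate spans meet at angle $2\theta$. On each such plane, both have eigenvalues $1+\eta$ and $\eta$. The matrix $(\Gamma^0_-)^{-1}\Gamma^0_+$ therefore has determinant 1 there, and its trace is

$$2+\frac{\sin^22\theta}{\eta(1+\eta)}\leq2+4\lambda_0=\kappa_0+\frac1{\kappa_0}.$$

Its eigenvalues consequently lie in $[1/\kappa_0,\kappa_0]$. If $N\geq\gamma$ and $n\geq\gamma M$, Lemma 3 gives full column rank and equation (8) with probability at least $1-2/M$. By Lemma 5, every class $\mathcal M$ containing both distributions satisfies

$$\mathcal E^*(\mathcal M)\geq(1-2/M)(1-1/N)\sin^2\theta. \tag{10}$$

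### F. Proofs of Theorems 1 and 2

*Theorem 1, below the critical condition number.* For $\mu\in\mathcal M_L$, the off-diagonal entries of $G$ have magnitude at most $2N^{-1/4}$, and $\sum_jG_{ij}^2=L$. Bounding row sums gives $\|G_3-I\|\leq2LN^{-1/4}$. By Lemma 3, with probability tending to one uniformly in $\mu$, a multiple of $S$ lies between $P+\eta I$ and $\kappa(1+\varepsilon)^2(P+\eta I)$. Apply Lemma 1(ii) with $\eta_\pm=\eta$ and with $\kappa(1+\varepsilon)^2$ in place of $\kappa$. Letting $\varepsilon\to0$ gives the upper bound in equation (4).

For vertices of different random simplices, the probability that $|x\cdot x'|>N^{3/4}$ is at most $2e^{-\sqrt N/2}$. By a union bound, both twins in Methods E can be chosen in $\mathcal M_L$. Equations (9) and (10), with $\kappa_0\uparrow\kappa$, give the matching lower bound.

*Theorem 1, above the critical condition number.* Fix $\mu\in\mathcal M_L$. The condition number of $\Gamma^0$ is $1+1/\eta<\kappa$. By Lemma 3, that of $H^TH$ is at most $\kappa$ with probability tending to one.

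On this event, take any labeling of the $M$ points. Define $C$ to send the feature vector with label $i$ to the $i$-th standard basis vector, and extend it as a suitably scaled isometry between the orthogonal complements. This $C$ is admissible. Under the dynamics of Lemma 5, the learner sees the one-hot label sequence, whatever the labeling.

Averaged over all labelings, $P$ equals $N/(M-1)$ times the projector onto the mean-zero functions of the current label. The average error is therefore at least $1-N/(M-1)$, which tends to $1-1/L$. Conversely, when $H$ has full column rank, the $M$ inputs are distinct for every admissible $C$. A uniformly random $N$-dimensional space of mean-zero functions of the input then has expected error exactly $1-N/(M-1)$. ∎

The one-hot sequence depends only on $M$. The choices $(N,L)=(N',4)$ and $(2N'+1,2)$ give the same $M$. For $\kappa>1+4/\nu$ and large $N'$ and $n/N'$, the observations alone therefore do not determine the state dimension.

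*Theorem 2(a).* We may assume $n\geq16N$. Let $W\in\mathbb R^{n\times N}$ contain the first $N$ coordinates of the $w_j$. Its least singular value is at least $\sqrt n-\sqrt N-u$ with probability at least $1-e^{-u^2/2}$ [15]. In particular, it is at least $\sqrt n/2$ except with probability $e^{-n/32}$.

Outside that exceptional event, the quantity $\beta$ of Lemma 4 satisfies $\hat K(p)^{1/2}\geq1/2-\sqrt\beta$ for unit $p\in\operatorname{ran}P$, and $\hat K(q)\leq\beta$ for unit $q\perp\operatorname{ran}P$. If $\beta\leq1/16$, Lemma 1(i) bounds the error by $64\kappa\beta$. The same bound is trivial otherwise. Lemma 4 completes the proof.

*Theorem 2(b).* Fix $\kappa_0$ and $\varepsilon$ in Methods E, and take $L=\lceil(1+\varepsilon')/\delta\rceil$, so that $2\leq L\leq3/\delta$. The hypothesis gives $N\geq c$, $L/N\leq3/c$ and $M/n\leq6/c$. The construction thus applies when $c$ is large. Both twins satisfy $\delta(\mu)\leq(1+\varepsilon')/L\leq\delta$. Moreover,

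$$\sin^2\theta\geq\tfrac14\sin^22\theta\geq\min\{1/4,\ \lambda_0\nu/L\}.$$

Equation (10) proves the claim.

*Theorem 2(c).* The same construction gives the lower bound $(1-o(1))\lambda_0\nu\delta/(1+\varepsilon')$. Let $\kappa_0\uparrow\kappa$ and $\varepsilon\to0$.

For the upper bound, equation (7) gives $\mathrm E\Delta_n=o(\delta)$ uniformly in $\mu$. When $\Delta_n\leq\varepsilon\delta$, apply Lemma 1(ii) with $\eta_-=-\varepsilon\delta$ and $\eta_+=(\nu_N+\varepsilon)\delta$. The error is then at most $(1+o(1))\lambda(\nu+\varepsilon)\delta$. In all cases the error is at most $c(\delta+\Delta_n)$, by Lemma 1(i) if $\Delta_n\leq1/2$ and trivially otherwise. The event $\Delta_n>\varepsilon\delta$ has probability $o(1)$ and so contributes $o(\delta)$. Let $\varepsilon\to0$. ∎

### G. Proof of Theorem 3

*Upper bounds.* Under 4-wise independence, the products of two distinct coordinates of $(x,1)$ are orthonormal. Bessel's inequality gives $m_2(f)\leq\langle f\rangle^2/d+2\|f\|^2/d^2$. By equation (6),

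$$m_3(f)\leq\frac{m_1(f)}d+\frac{2\|f\|^2}{d^2}\leq\frac{3\|f\|^2}{d^2}.$$

Thus $\delta(\mu)\leq3/d$, and Theorem 2(a) gives error at most $c/N$ for $n\geq N^2$.

Under 6-wise independence, the products of three distinct coordinates are orthonormal. Each single coordinate arises from $3d-2$ ordered triples with a repeated index. Hence $m_3(f)\leq6\|f\|^2/d^3+3m_1(f)/d$, and equation (6) extends this to

$$m_{j+2}(f)\leq\frac{6\|f\|^2}{d^3}+\frac{3m_j(f)}d\qquad(j\geq1).$$

A mean-zero unit function $q\perp\operatorname{ran}P$ has $m_1(q)=0$. For $d\geq6$, induction gives $m_j(q)\leq12/d^3$ for all odd $j$. Therefore $Q(q)\leq12\nu_N/d^2$. Lemma 1(i) bounds the error by $c(N^{-2}+\Delta_n)$. By equation (7), its expectation is at most $c/N^2$ for $n\geq N^6$.

*Lower bounds.* Let $\ell\in\{2,3\}$, and index the coordinates by the field $\mathbb F_N$. Let $\mu$ be uniform on the words

$$x(u)=\pm(-1)^{\operatorname{Tr}(a_1u+a_2u^3+\dots+a_\ell u^{2\ell-1})},\qquad a_1,\dots,a_\ell\in\mathbb F_N.$$

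They form the dual of an extended BCH code. We use two classical facts [16, Chapter 9]. By the BCH bound, the coordinates are $(2\ell+1)$-wise independent. By the Carlitz–Uchiyama bound, words with different coefficient vectors satisfy $|x\cdot x'|\leq(2\ell-2)\sqrt N$. In particular, there are $2N^\ell$ distinct words for large $N$.

The subcode with $a_2=\dots=a_\ell=0$ consists of an orthogonal basis and its negatives. Let $x^-$ list all the words, and obtain $x^+$ by negating those in this subcode. Both lists have distribution $\mu$. Their cross-covariance is $(1-2N^{1-\ell})I$, so every angle in Lemma 5 satisfies $\sin^2\theta_j=N^{1-\ell}$. It remains to verify the hypotheses on the feature matrices.

Consider the kernel matrix $V=\big(\Phi((x\cdot x'+1)/d)\big)$. The vectors $y$ are distinct and never antipodal, so $G_j\to I$ as $j\to\infty$. Since infinitely many $b_j$ are positive, $V$ is positive definite.

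The matrix $V$ commutes with the permutation $x\mapsto-x$, and so splits into an even and an odd block. Choose one word from each pair $\pm x$. With $\tau=x\cdot x'/N$, the odd block has entries

$$V_{\rm o}(\tau)=\Phi\Big(\frac{N\tau+1}d\Big)+\Phi\Big(\frac{N\tau-1}d\Big).$$

This is an odd power series in $\tau$ with nonnegative coefficients. The coefficient of $\tau^j$ is at least $2b_j(N/d)^j$.

Fix an odd $j\geq7$ for which $b_j$ has a positive limit $b$ as $N\to\infty$. The matrix $(\tau^j)$ has unit diagonal, and its absolute off-diagonal row sums are at most $N^3(4/\sqrt N)^j=o(1)$. All other powers contribute positive semidefinite matrices. Hence $V_{\rm o}\succeq bI$ for large $N$.

The exchange of the two lists fixes the even vectors. On the odd vectors it acts as $I-2E$, where $E$ is the coordinate projector onto the subcode. The chosen subcode words are orthogonal and $V_{\rm o}(0)=0$, so

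$$EV_{\rm o}E=V_{\rm o}(1)E\preceq\frac{2(1+\nu_N)}{b}\,V_{\rm o}.$$

By the triangle inequality, the exchange multiplies the quadratic form $V$ by at most $\big(1+2\sqrt{2(1+\nu_N)/b}\big)^2$. Because the exchange is an involution, the reverse comparison also holds. For large $N$, this factor is strictly less than

$$\kappa_*\equiv1+\Big(1+2\sqrt{2(1+\nu)/b}\Big)^2.$$

For fixed $N$, the law of large numbers gives $H_-^TH_-/n\to V$, and $H_+$ is obtained from $H_-$ by exchanging columns. For $\kappa\geq\kappa_*$ and sufficiently large $n$, the hypotheses of Lemma 5 therefore hold with probability at least $1/2$. We conclude that $\mathcal E^*(\{\mu\})\geq N^{1-\ell}/2$. Taking $\ell=2$ covers $k=4,5$, and taking $\ell=3$ covers $k=6,7$. ∎

**References**

10. Li, R.-C. Relative perturbation theory: IV. sin 2θ theorems. *Linear Algebra Appl.* **311**, 45–60 (2000).
11. Horn, R. A. & Johnson, C. R. *Matrix Analysis* (2nd ed.). (Cambridge University Press, 2013).
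12. Tikhomirov, K. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* (2018). arXiv:1606.03557.
13. Adamczak, R. & Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields* **162**, 531–586 (2015).
14. Ghorbani, B., Mei, S., Misiakiewicz, T. & Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Stat.* **49**, 1029–1054 (2021).
15. Davidson, K. R. & Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366 (North-Holland, 2001).
16. MacWilliams, F. J. & Sloane, N. J. A. *The Theory of Error-Correcting Codes*. (North-Holland, 1977).
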